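# Lower bounds for pooling representations of invariant stochastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloem-Reddy and Teh showed that a permutation-invariant conditional distribution can be sampled from noise and the pooled input. We show that passing to this form can have an exponential cost, measured in pooled bits. Our examples are finite-state recurrent networks that reuse one noise variable at every step, and whose output law is exactly invariant on every input.

For sequences of length $n$ over an alphabet of polynomial size, and each $L\le\log_2 n$, we construct such a network with $O(\log n)$ bits of state for which $L$ pooling layers need $\Omega(n^{1/L}/\log^2 n)$ bits, even to reach total variation error $1/3$. For $L=1$ this is within logarithmic factors of storing the whole empirical measure.

For fixed $n\ge2$ and unrestricted finite alphabets, we determine the depth needed for efficient simulation exactly. With $n-1$ layers the cost can be exponential in the number of state bits. With $n$ layers it is at most linear, at any fixed accuracy.

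---

Suppose that a stochastic network maps a sequence $\mathbf X_n=(X_1,\dots,X_n)$ to an output $Y$, and that reordering the input leaves the law of $Y$ unchanged. Bloem-Reddy and Teh [3, Thm. 3] proved that the same law can be realized as $f(\eta,\mathbb M_{\mathbf X_n})$, where $\eta$ is independent noise and $\mathbb M_{\mathbf X_n}$ is the empirical measure. Together with their equivariant representation [3, Thm. 4], this leads to an architecture: a stack of equivariant modules followed by an invariant one, in which elements interact through pooling. Their theorems place no limit on how much is pooled. Our question is whether they have an efficient version.

*If an invariant conditional distribution is sampled by a network with a small state, can it be sampled by a few modules that pool a small amount?*

For deterministic networks it can. Feldman et al. [6] showed that a one-pass algorithm for a symmetric function can be replaced by a single unordered aggregation with messages of comparable size. Their argument extends to randomized algorithms that are symmetric for each fixed value of the noise. We show that it fails for invariance in law, which is the weaker notion used in [3]. The failure is exponential, and it persists at every fixed depth, even when the modules have both shared and per-element noise.

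The closest earlier lower bounds concern a single round of aggregation. Feldman et al. [6] give one separation that disappears when noise is shared. Their other separations concern promise problems or problems with several correct answers, where the output of the one-pass algorithm may depend on the order. Bar-Yossef et al. [2] compare one-way with simultaneous communication. The case $n=2$ of Theorem 4 is a form of the known gap between those models, and we make no claim to it. Kallaugher and Price [8] separate streaming from linear sketching for restricted streams with deletions. To our knowledge, the new points here are exact invariance on all inputs, the bounds against many pooling layers, and the sharp depth threshold.

In the neural network literature, the representations of [3] have been extended to other groups and to symmetry breaking [4, 9]. Lower bounds on pooled dimension [14, 12] concern universality for continuous functions, and [16] studies the cost of symmetry through symmetric circuits. Cohen-Karlik et al. [5] separate recurrent networks from Deep Sets in the number of neurons. Their target is parity, which needs only one pooled bit.

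Section 1 defines the two kinds of network. Section 2 states the results and explains the construction. Appendix A contains the proofs.

## 1 Preliminaries

The input alphabet $\mathcal X$ and the output space are finite. We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. The variables $\eta,\eta_1,\dots,\eta_n$ are independent, uniform on $[0,1]$, and independent of the input. All maps are measurable and otherwise arbitrary.

**Definition 1.** A **recurrent network with memory $s$** has at most $2^s$ states, starts from a fixed state $\xi_0$, and computes
$$
\xi_i=\psi(\eta,\xi_{i-1},X_i)\quad(i\in[n]),\qquad Y=o(\eta,\xi_n).
$$
It is **invariant in law** if, for every $x\in\mathcal X^n$, all orderings of $x$ give the same law of $Y$. It is **pathwise invariant** if, for every $x$ and every value of $\eta$, they give the same value of $Y$.

Reusing $\eta$ corresponds to drawing random weights once per sequence. Pathwise invariance says precisely that $Y=f(\eta,\mathbb M_{\mathbf X_n})$ for some $f$. Invariance in law implies the conditional invariance of [3] under every exchangeable input distribution.

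**Definition 2.** A **pooling network of depth $L$** computes
$$
Z_r=\bigoplus_{i=1}^n\phi_r(\eta,\eta_i,X_i,Z_1,\dots,Z_{r-1})\quad(r\in[L]),\qquad Y=f(\eta,Z_1,\dots,Z_L). \tag{1}
$$
The $r$th sum is taken in a commutative monoid with at most $2^{b_r}$ elements, which may depend on $\eta$. The **cost** of the network is $b_1+\dots+b_L$.

This covers $L-1$ equivariant modules followed by an invariant module, each pooling at finite precision. Indeed, the hidden state of element $i$ is then a function of $X_i$, the noise, and the earlier pooled values. Its size is not charged.

For example, the exact sum of $w$ channels of $p$-bit fixed-point features costs at most $w(p+\log n)$, and their coordinatewise maximum costs $wp$. The whole empirical measure costs at most $n\log(|\mathcal X|+1)+1$: use multisets of size at most $n$, with one absorbing element for overflow.

The **error** of a network under an input law $P$ is the total variation distance between its output law and the target's, averaged over inputs drawn from $P$.

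## 2 Main results

The first result concerns long sequences of short elements.

**Theorem 3 (Long sequences).** *Let $n\ge2$ and $1\le L\le\log n$ be integers. There are an alphabet with $|\mathcal X|\le 2n^2$, an exchangeable law $P$ on $\mathcal X^n$, and a recurrent network with binary output and memory $O(\log n)$ that is invariant in law, such that the following hold for this target.*

*(i) Every pooling network of depth $L$ with error at most $1/3$ under $P$ has cost at least*
$$
\frac{n^{1/L}}{100\log^2 n}.
$$

*(ii) The target is reproduced exactly, on every input, at depth $L$ with cost at most $n^{1/L}+\log n+1$, and at depth $L+1$ with cost at most $\log n+1$.*

The constant in the memory bound is absolute. For $L=1$, the empirical measure costs $O(n\log n)$, so the representation of [3] cannot be compressed by more than a factor $O(\log^3 n)$, even for targets with logarithmic memory. Part (i) also shows that simulating all such targets at polylogarithmic cost requires depth $\Omega(\log n/\log\log n)$.

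The second result fixes the length and lets the elements grow.

**Theorem 4 (Fixed length).** *Let $n\ge2$ and $b\ge2$ be integers. There are a finite alphabet $\mathcal X$, an exchangeable law $P$ on $\mathcal X^n$, and a recurrent network with binary output and memory $O(n^{n-1}\log(nb))$ that is invariant in law, such that every pooling network of depth $n-1$ with all $b_r\le b$ has error greater than $1/3$ under $P$.*

*This remains true if each $Z_r$ in (1) is replaced by the full empirical measure of its $n$ summands. For fixed $n$, the elements of $\mathcal X$ are strings of $b^{O(1)}$ bits.*

Two simulations show that the weaker notion of invariance and the restriction on depth are both needed. The first is the argument of [6], stated for monoids.

**Proposition 5 (Simulation by pooling).** *Consider a recurrent network with memory $s$.*

*(i) If it is pathwise invariant, a pooling network of depth one and cost $s+\log(n+2)$ reproduces it exactly.*

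*(ii) If it is invariant in law and $0<\delta<1$, a pooling network of depth $n$ with all $b_r\le s+\log(n^2/\delta+2)$ reproduces it within total variation $\delta$ on every input.*

Thus, for each fixed $n\ge2$, the least depth at which all networks that are invariant in law can be simulated with error $1/3$ and cost $2^{o(s)}$ is **exactly $n$**. The statement ranges over all finite alphabets, as $s\to\infty$.

Theorem 3 with $L=1$ and Proposition 5(i) show that the form $f(\eta,\mathbb M_{\mathbf X_n})$ is expensive even if it is evaluated recurrently.

**Corollary 6.** *For the target of Theorem 3 with $L=1$, every pathwise invariant recurrent network with error at most $1/3$ under $P$ has memory at least $n/(100\log^2n)-\log(n+2)$.*

Free access to $\eta$ at every step is used only to make the invariance exact. The separation survives when stored randomness is charged.

**Corollary 7.** *Let $n,L,\mathcal X,P$ be as in Theorem 3. There is an invariant function $F:\mathcal X^n\to\{0,1\}$ for which the lower bound (i) holds. For each $0<\delta<1/2$, a one-pass algorithm computes $F$ on every input with failure probability at most $\delta$, using $O(\log(n/\delta))$ bits including all stored random bits.*

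This separates randomized streaming from unordered aggregation for a total function, with shared coins and any fixed number of adaptive rounds.

### 2.1 How to build an invariant network that is hard to pool

Both examples encode a tree. Each internal node has a label naming one of its children, and each leaf holds a bit. The *value* of the tree is the bit reached by following the labels from the root. Each input element shows part of the tree, and the parts overlap.

Take a tree of height one whose root label has $k$ bits. The input contains $k$ copies of the table of $2^k$ leaves, with one entry per element. Every element of copy $j$ also shows bit $j$ of the root label. A recurrent network knows the label as soon as it has met all $k$ copies. At that moment it has passed no entry of the last copy, so it can wait for the entry it needs. A pooling layer must summarize every copy before learning the label. Theorem 3 nests this construction $L$ times.

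If the copies disagree, the answer read in this way depends on the order. We therefore add to it a random parity of all the disagreements. The parity is zero when the copies agree and a fair bit otherwise. The output law is then exactly invariant, although the output for a fixed value of the noise is not.

Several ingredients have earlier sources. Attaching an index to every record appears in the promise problem of [6]. Looking up a shared table at a split address, and bounding the cost by listing each party's possible messages, is the method of [11, 1]; see also [2]. The random parity is the usual equality test, used as a mask in the manner of conditional disclosure of secrets [7].

Both lower bounds use round elimination [10]. For Theorem 3, the key step is to sample the rest of the input only after the next pooling, which the monoid structure permits. For Theorem 4, we follow Viola and Wigderson [13] in carrying many pointer-jumping instances through the induction, and we use conditionally independent copies as in [15].

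For $L\ge2$, the exponent $1/L$ is exact for our example, but we do not know whether it is the worst possible over polynomial alphabets. We also do not know whether the factor $n^{n-1}$ in Theorem 4 can be made polynomial.

## References

[1] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam. Communication complexity of simultaneous messages. *SIAM Journal on Computing*, 33(1), 2003.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. Information theory methods in communication complexity. In *IEEE Conference on Computational Complexity*, 2002.

[3] B. Bloem-Reddy and Y. W. Teh. Neural network models of exchangeable sequences. 2018.

[4] B. Bloem-Reddy and Y. W. Teh. Probabilistic symmetries and invariant neural networks. *Journal of Machine Learning Research*, 21, 2020.

[5] E. Cohen-Karlik, A. Ben David, and A. Globerson. Regularizing towards permutation invariance in recurrent models. In *NeurIPS*, 2020.

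[6] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4), 2010.

[7] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60(3), 2000.

[8] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[9] H. Lawrence, V. Portilheiro, Y. Zhang, and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. In *ICLR*, 2025.

[10] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[11] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

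[12] A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

[13] E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 29(6), 2009.

[14] E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. In *ICML*, 2019.

[15] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4), 1998.

[16] The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

## A Proofs of the main results

### A.1 Masking inconsistent inputs

Let $J$ be a finite set of binary variables and $A$ a set of $n$ *addresses*. Each address $a$ has a *view* $J_a\subseteq J$, and the views cover $J$. Set
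$$
\mathcal X=\{(a,y):a\in A,\ y\in\{0,1\}^{J_a}\}.
$$
An assignment $z\in\{0,1\}^J$ determines the set of $n$ elements $x(z)=\{(a,z|_{J_a}):a\in A\}$. Call a sequence in $\mathcal X^n$ *consistent* if it is an ordering of some $x(z)$. That $z$ is then unique.

**Proposition 8 (Masking).** *Let $v:\{0,1\}^J\to\{0,1\}$. Suppose that a deterministic recurrent network with binary output and memory $s$ outputs $v(z)$ on every ordering of every $x(z)$. Then a recurrent network with memory $s+1$ does the same, and outputs a fair bit on every inconsistent sequence. In particular, it is invariant in law.*

*Proof.* Write the input as $x_i=(a_i,y_i)$, and consider the following equations over $\mathbb F_2$:
$$
\sum_{i:\,a_i=a}1=1\quad(a\in A),\qquad 
\sum_{i:\,a_i\in\{a,a'\}}y_i(j)=0\quad(a\ne a',\ j\in J_a\cap J_{a'}).
$$
There are $n$ elements and $n$ addresses, so the first family holds exactly when each address occurs once. Given that, the second family says that all copies of each variable agree. Hence consistency is equivalent to
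$$
\operatorname{syn}(x):=\sigma_0+\sum_{i=1}^n\sigma(x_i)=0 \tag{2}
$$
for a fixed vector $\sigma_0\in\mathbb F_2^N$ and a fixed map $\sigma:\mathcal X\to\mathbb F_2^N$, where $N\le n+n^2|J|$.

Obtain a uniform $\rho\in\mathbb F_2^N$ from $\eta$. Run the given network, with output $g(x)$, and accumulate $\sum_i\langle\rho,\sigma(x_i)\rangle$ in one more bit. Return
$$
Y=g(x)+\langle\rho,\operatorname{syn}(x)\rangle .
$$
The second term vanishes on consistent inputs and is a fair bit on all others. Both consistency and $z$ are unchanged by reordering. ∎

In both applications, $z$ is a labelled tree and $v(z)$ is its value. The law $P$ is that of a uniformly random ordering of $x(z)$, with $z$ uniform. Under $P$, the error of a network is its probability of not returning $v(z)$.

The output law in (1) does not depend on the input order. In the lower bounds we may therefore list the addresses in a fixed order. By averaging, we may also fix all the noise. Each $\eta_i$ is then a function of the address, which is part of $X_i$.

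### A.2 Information inequalities

Entropy $H$ and mutual information $I$ are in nats. For a variable $W$ on a specified finite set $\Omega$, define
$$
\Delta(W)=\ln|\Omega|-H(W),\qquad \Delta(W\mid V)=\ln|\Omega|-H(W\mid V).
$$
Tuples are regarded as taking values in the full product set. These quantities are nonnegative, and
$$
\Delta(V,W)=\Delta(V)+\Delta(W\mid V),\qquad 
\Delta(W\mid V,M)\le\Delta(W\mid V)+H(M). \tag{3}
$$
We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 9.**

*(i) For $W=(W_1,\dots,W_m)$ and $\varepsilon>0$,*
$$
\sum_{c=1}^m\mathrm{TV}(W_c,\mathrm{uniform})\le\varepsilon m+\frac{\Delta(W)}{8\varepsilon}.
$$

*(ii) If $W^1,\dots,W^K$ are conditionally independent copies of $W$ given $V$, then each $(V,W^u)$ has the law of $(V,W)$, and $\Delta(V,W^1,\dots,W^K)\le K\Delta(V,W)$.*

*Proof.* In (i), the $c$th term is at most $\sqrt{\Delta(W_c)/2}\le\varepsilon+\Delta(W_c)/(8\varepsilon)$. Subadditivity of entropy gives $\sum_c\Delta(W_c)\le\Delta(W)$. In (ii), the left side of the inequality equals $\Delta(V)+K\Delta(W\mid V)$. ∎

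### A.3 Proof of Theorem 3

Let $k\ge1$ be the largest integer with $k2^k\le n^{1/L}$. Since $(k+1)2^{k+1}\le4k2^k$,
$$
k2^k>\tfrac14n^{1/L},\qquad kL\le\log n. \tag{4}
$$

**The input.** In a tree of height $h$, every internal node has children indexed by $\{0,1\}^k$ and a label in $\{0,1\}^k$. The addresses are the sequences
$$
((q_1,j_1),\dots,(q_h,j_h))\in(\{0,1\}^k\times[k])^h.
$$
For each $r\in[h]$, this address views coordinate $j_r$ of the label at node $(q_1,\dots,q_{r-1})$. It also views the bit at leaf $(q_1,\dots,q_h)$. For $h=0$ there is one address, which views the only leaf.

Take $h=L$, and add $n-(k2^k)^L$ addresses with empty views. Then $|\mathcal X|\le n2^{L+1}\le2n^2$.

**The recurrent network.** Its state consists of an address prefix $((p_1,j_1),\dots,(p_r,j_r))$, a partial label in $\{0,1,*\}^k$, and an output bit. Initially the prefix is empty, the label is blank, and the bit is zero. The network ignores padding, and elements whose address does not extend the prefix.

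When $r<L$, any other element supplies one coordinate $j$ of the label at $(p_1,\dots,p_r)$, and the network records it. If this fills the last blank, giving a label $p$, the network appends $(p,j)$ to the prefix, clears the partial label, and processes the same element again. When $r=L$, the element with the stored address supplies the output bit.

Consider a consistent input. We claim that when a prefix is adopted, no element before the current one has an address extending it. This is clear for the empty prefix. Suppose that it holds for a prefix to which $(p,j)$ is now appended. An earlier element extending the new prefix also extends the old one. It would therefore have been processed under the old prefix, and would have filled coordinate $j$. But that coordinate was blank until now. This proves the claim.

All $k$ coordinates occur among the elements extending a prefix of length less than $L$. By the claim, every such adopted prefix is eventually extended, and the final leaf is read. So the network returns the value of the tree. It has at most $2n\cdot3^k\cdot2$ states. Proposition 8 gives the target network, with memory $O(\log n)$.

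**The lower bound.** A *query of size $b$* specifies a commutative monoid with at most $2^b$ elements and a map $\phi$ from elements into it. Its answer on a tree $T$ is $\bigoplus_{e\in x(T)}\phi(e)$, where padding is omitted. An *$h$-round scheme* is a randomized algorithm that makes $h$ adaptive queries of prescribed sizes $b_1,\dots,b_h$ and then returns a bit.

After the reductions in A.1, a pooling network of depth $L$ is an $L$-round scheme. The scheme can compute the contributions of the padding elements itself.

**Lemma 10.** *On a uniform tree of height $h$, an $h$-round scheme with $\sum_r b_r\le B$ returns the value with probability at most*
$$
\frac12+h\gamma,\qquad\text{where }\gamma=\sqrt{\frac{kB\ln2}{2^k}}.
$$

*Proof.* For $h=0$ the scheme guesses a fair bit without a query. Let $h\ge1$. By averaging, assume that the scheme is deterministic.

Let $T_q$, $q\in\{0,1\}^k$, be the subtrees below the root. They are independent and uniform, and independent of the root label. When that label is $p$, the elements of the input can be written as
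$$
(q,j,p_j,e),\qquad q\in\{0,1\}^k,\quad j\in[k],\quad e\in x(T_q).
$$

*Step 1: the first answer says little about the selected subtree.* Let $\phi_1$ be the first query. For $j\in[k]$ and $c\in\{0,1\}$, set
$$
W_{j,c}=\bigoplus_q\ \bigoplus_{e\in x(T_q)}\phi_1(q,j,c,e).
$$
When the root label is $p$, the first answer is $M_p=\bigoplus_jW_{j,p_j}$. Thus the array $W$ determines every $M_p$. Independence of the subtrees gives
$$
\sum_p I(T_p;M_p)\le\sum_pI(T_p;W)\le H(W)\le2kb_1\ln2 .
$$
Let $\tau_p$ be the total variation distance between the law of $(T_p,M_p)$ and the product of its marginals. By the inequalities of Pinsker and Jensen,
$$
2^{-k}\sum_p\tau_p\le\gamma. \tag{5}
$$

*Step 2: removing the first round.* Fix $p$, and write $T_{-p}$ for the other subtrees. On a tree with root label $p$, the answer to any query $\phi$ splits as $U_\phi(T_p)\oplus V_\phi(T_{-p})$, where
$$
U_\phi(t)=\bigoplus_{e\in x(t)}\ \bigoplus_{j=1}^k\phi(p,j,p_j,e).
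$$
Here $U_\phi(t)$ is the answer to a query on $t$ in the same monoid. Given $T_p=t$ and $M_p=\mu$, the variable $T_{-p}$ is uniform on
$$
\{t':U_{\phi_1}(t)\oplus V_{\phi_1}(t')=\mu\}. \tag{6}
$$
This set depends on $t$ only through $U_{\phi_1}(t)$.

We build an $(h-1)$-round scheme for an unknown tree $t$ of height $h-1$. It first draws $\mu$ from the marginal law of $M_p$, and treats $\mu$ as the old scheme's first answer. If $h=1$, it returns the old scheme's output on $\mu$. Otherwise $\mu$ determines the old second query $\phi_2$, and the new scheme proceeds as follows.

1. It obtains $(U_{\phi_1}(t),U_{\phi_2}(t))$ by one query in the product monoid, of size $b_1+b_2$.
2. It draws $t'$ uniformly from (6). If that set is empty, it returns zero.
3. It continues the old scheme with second answer $U_{\phi_2}(t)\oplus V_{\phi_2}(t')$. It answers each later query $\phi$ by querying $U_\phi(t)$ and adding $V_\phi(t')$.

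The query sizes still sum to at most $B$.

Let $w(t,\mu)\in[0,1]$ be the probability that this procedure returns the value of $t$, given $t$ and $\mu$. If $(t,\mu)$ had the law of $(T_p,M_p)$, the simulation would be exact. The mean of $w$ would then be the old scheme's success probability $\alpha_p$ given root label $p$.

In fact $(t,\mu)$ has the product law, so the new scheme succeeds with probability at least $\alpha_p-\tau_p$. By induction,
$$
\alpha_p\le\tfrac12+(h-1)\gamma+\tau_p .
$$
Average over $p$ and apply (5). ∎

*Proof of Theorem 3(i).* Error at most $1/3$ at cost $B$ requires $L\gamma\ge1/6$. Using (4) and $144\ln2<100$,
$$
B\ge\frac{2^k}{36\ln2\cdot kL^2}\ge\frac{n^{1/L}}{144\ln2\cdot(kL)^2}\ge\frac{n^{1/L}}{100\log^2n}.
$$
∎

*Proof of Theorem 3(ii).* For each variable of the tree, designate an address that views it. On a consistent input the variable can be read with one bit pooled modulo 2: elements with that address contribute their copy, and all others contribute zero.

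Use layer $r\in[L]$ to read the $r$th label on the selected path, at cost $k$. In layer $L+1$, pool the sum modulo 2 of the selected leaf bit and $\sum_i\langle\rho,\sigma(x_i)\rangle$. Add $\langle\rho,\sigma_0\rangle$ to obtain the output. The total cost is $kL+1$.

Alternatively, let layer $L$ also read all $2^k$ leaves below the current node, together with the masking bit. This uses $L$ layers and costs $kL+2^k+1$.

In both networks the bits read from the tree do not depend on $\rho$, even on inconsistent inputs. The output is therefore a fair bit on those inputs, as required. The stated costs follow from (4) and $2^k\le n^{1/L}$. ∎

### A.4 Proof of Theorem 4

Put $\varepsilon=1/(12n)$, and let $\kappa$ be the least power of two with $\kappa\ge nb/\varepsilon^2$. Define
$$
K_0=1,\qquad K_h=\kappa K_{h-1}^{\,n}.
$$

**The input.** A tree of height zero is a bit. A tree of height $h\ge1$ has a root label in $[K_h^3]^n$, and one subtree of height $h-1$ for each possible label. Since $K_h$ is a power of two, labels can be identified with bit strings.

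Take a tree of height $n-1$ and the address set $[n]$. Address $t$ views all the leaves, and all coordinates of every label except coordinate $t$.

We have $\log K_h\le2n^{h-1}\log\kappa$. The logarithm of the number of leaves is therefore
$$
3n\sum_{h=1}^{n-1}\log K_h\le12\,n^{n-1}\log\kappa=O(n^{n-1}\log(nb)). \tag{7}
$$
In particular, for fixed $n$ each element has $b^{O(1)}$ bits.

**The recurrent network.** On the first element, it stores that element's address and its view of the root label. On a consistent input, each later element has a different address from its predecessor, so it supplies the missing coordinate. The network then moves to the selected child, and stores the current element's address and its view of the child's label.

The $n$th element completes the $(n-1)$st label and supplies the selected leaf bit. The state consists of a node, a partial label, an address and an output bit. By (7) and Proposition 8, we obtain a network that is invariant in law and has the stated memory.

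**The lower bound.** Regard the addresses as players. On a forest, player $t$ has the view described above in every tree. In an *$h$-round protocol*, all players simultaneously broadcast $b$ bits in each round. Each message is a deterministic function of the player's view and the earlier rounds. The output is a function of all the messages.

After the reductions in A.1, a pooling network of depth $h$ with all $b_r\le b$ is such a protocol: each player broadcasts its summand in (1). This is also true if the layers receive the empirical measures of the summands.

**Lemma 11.** *Let $\mathbf T=(T_1,\dots,T_m)$ be a random forest of trees of height $h$, with any joint law. Let $\Pi_1,\dots,\Pi_m$ be $h$-round protocols on the whole forest. Then*
$$
\mathsf A:=\sum_{c=1}^m\Big(\Pr[\Pi_c(\mathbf T)=v(T_c)]-\frac12\Big)\le(2h+1)\varepsilon m+\frac{K_h^{\,n}}{\varepsilon}\,\Delta(\mathbf T).
$$

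*Proof.* For $h=0$ the outputs are constants, and Lemma 9(i) applies. Let $h\ge1$, and write $K=K_h$ and $\Delta=\Delta(\mathbf T)$.

*Step 1: copying the root labels.* Write $\mathbf T=(\mathbf S,R^1,\dots,R^n)$. Here $\mathbf S$ lists all subtrees below the roots, and $R^t\in[K^3]^m$ lists coordinate $t$ of the $m$ root labels.

For $t=1,\dots,n$ in turn, replace $R^t$ by $K$ conditionally independent copies $R^{t,1},\dots,R^{t,K}$, given all the other variables present at that stage. Let $\mathbf R$ collect all the copies. By Lemma 9(ii), applied $n$ times,
$$
\Delta(\mathbf S,\mathbf R)\le K^n\Delta, \tag{8}
$$
and for each $u\in[K]^n$ the forest
$$
\mathbf T^u=(\mathbf S,R^{1,u_1},\dots,R^{n,u_n})
$$
has the law of $\mathbf T$.

Call the execution of $\Pi_c$ on $\mathbf T^u$ *run $(c,u)$*. It is correct if it returns the value of the $c$th tree of $\mathbf T^u$. Then
$$
K^n\mathsf A=\sum_{c,u}\Big(\Pr[\text{run }(c,u)\text{ is correct}]-\frac12\Big). \tag{9}
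$$

*Step 2: most runs select different subtrees.* Call $c$ *good* if, for every $t$, the $K$ numbers $R^{t,1}_c,\dots,R^{t,K}_c$ are distinct. Call it *bad* otherwise. The runs $(c,u)$ with $c$ good select subtrees at pairwise different positions in $\mathbf S$.

If the array $(R^{t,i}_c)_{t,i}$ were uniform, $c$ would be bad with probability at most $n\binom K2/K^3\le\varepsilon$. Apply Lemma 9(i) to these $m$ arrays and use (8). This gives
$$
\mathbb E[\text{number of bad }c]\le2\varepsilon m+\frac{K^n\Delta}{8\varepsilon}. \tag{10}
$$

*Step 3: fixing the first round.* Player $t$ does not view coordinate $t$ of any root label. Its first message in run $(c,u)$ therefore does not depend on $u_t$. Hence the first messages of all runs are described by a string $M$ of $mnK^{n-1}b$ bits. By (3) and (8),
$$
\Delta(\mathbf S\mid\mathbf R,M)\le K^n\Delta+mnK^{n-1}b. \tag{11}
$$

Condition on $(\mathbf R,M)$. This determines the good indices and the positions selected by their runs. Let $\mathbf S'$ be the forest of subtrees at those positions; it has at most $K^nm$ trees. Condition further on all other subtrees in $\mathbf S$. Apply the chain rule in (3) for each value of $(\mathbf R,M)$. It shows that the quantity $\Delta(\mathbf S')$, computed under the resulting conditional law, has mean at most the right side of (11).

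Under this conditioning, the remainder of each run with $c$ good is an $(h-1)$-round protocol on $\mathbf S'$. There is one such run for each tree of $\mathbf S'$, and it is correct exactly when it returns that tree's value. So the induction hypothesis applies to these runs. Every other run contributes at most $1/2$.

Average over the conditioning, and divide (9) by $K^n$. With (10) and (11), we obtain
$$
\mathsf A\le(2h-1)\varepsilon m+\frac{K_{h-1}^{\,n}}{\varepsilon}\Big(\Delta+\frac{mnb}{K}\Big)+\varepsilon m+\frac{K^n\Delta}{16\varepsilon}.
$$
Finally,
$$
\frac{K_{h-1}^{\,n}\,nb}{\varepsilon K}=\frac{nb}{\varepsilon\kappa}\le\varepsilon,
\qquad
K_{h-1}^{\,n}+\frac{K^n}{16}=\frac K\kappa+\frac{K^n}{16}\le K^n.
$$
These two bounds complete the induction. ∎

*Proof of Theorem 4.* Apply Lemma 11 to one uniform tree, with $m=1$, $\Delta=0$ and $h=n-1$. The success probability is at most $1/2+(2n-1)/(12n)<2/3$. ∎

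### A.5 Proofs of Proposition 5 and Corollary 7

*Proof of Proposition 5(i).* Fix $\eta$. Declare two words of the same length $j\le n$ equivalent if they give the same output under every continuation of length $n-j$. Put all words longer than $n$ in one further class.

Appending a word preserves equivalence. By pathwise invariance, each word is equivalent to all its reorderings. The classes therefore form a commutative monoid under concatenation.

Words of equal length that lead to the same state are equivalent, so there are at most $(n+1)2^s+1\le(n+2)2^s$ classes. Pooling the classes of the one-letter words $X_i$ gives the class of the input, which determines the output. ∎

*Proof of Proposition 5(ii).* Each element uses $\eta_i$ to draw a uniform tag from $[\lceil n^2/\delta\rceil]$. A pooled value is either a pair (tag, state) or $\infty$, and the operation is the lexicographic minimum. Start from the pair $(0,\xi_0)$.

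Given the previous pair $(\theta,\xi)$, an element with tag $\theta_i>\theta$ contributes $(\theta_i,\psi(\eta,\xi,X_i))$. Every other element contributes $\infty$. Once a pooled value is $\infty$, all later contributions are $\infty$ and the output is arbitrary. Otherwise, apply the output map $o$ to the state after $n$ layers.

The tags are distinct with probability at least $1-\delta$. On that event, the recurrent network has been run in an order independent of $\eta$, so invariance in law gives the correct output law. Each monoid has at most $(n^2/\delta+2)2^s$ elements. ∎

*Proof of Corollary 7.* Let $F$ be the value of the tree on the consistent inputs of A.3, and zero on all other inputs. It is invariant and agrees with the target of Theorem 3 on the support of $P$. The same lower bound therefore holds.

In that construction $|J|\le2n$, so the vector in (2) has length $N=O(n^3)$. Regard it as a polynomial over $\mathbb F_2$ of degree less than $N$. Draw and store a uniform point of $\mathbb F_{2^\ell}$, where $\ell=\lceil\log(N/\delta)\rceil$. The polynomial's value at this point can be accumulated in one pass, alongside the deterministic network of A.3.

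Return that network's output if the value is zero, and return zero otherwise. The answer is always correct on consistent inputs. On an inconsistent input the polynomial is nonzero, so it vanishes at the chosen point with probability at most $N/2^\ell\le\delta$. The memory used is $O(\log n)+2\ell=O(\log(n/\delta))$. ∎
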